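\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Kcal}{\mathcal K}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sgn}{sgn}

\title[Equilateral small polygons of maximal mean distance]{Convex Equilateral Small Polygons with Many Sides and Maximal Mean Distance}
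\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 52A40; Secondary 52A10, 30C80}
\keywords{Small polygons, equilateral polygons, sum of distances, product of distances, diameter graphs, subordination}

\begin{document}

\begin{abstract}
For every sufficiently large $n$, we determine the convex equilateral $n$-gon of diameter at most one that maximises the sum of the distances between its vertices. The same polygon is the unique maximiser of the product of these distances, and of their power mean of every order $s\in[0,2]$. For odd $n$ it is regular, as follows from classical inequalities. For large even $n$, including powers of two, it is a polygon $T_n$ with an explicit diameter graph, which has $n$ edges if $3$ divides $n$ and $n-2$ edges otherwise. It also maximises perimeter in the first case, but not in the second.

The proof locates all global maximisers by a subordination argument for analytic functions and then identifies them exactly from a multiplier balance. It uses no machine computation. The threshold for $n$ is independent of $s$, but we do not compute it.
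\end{abstract}
\maketitle

\section{Introduction}

How far apart, on average, can the vertices of a convex equilateral $n$-gon be if its diameter is at most one? Polygons obeying this diameter bound are called small. For $P=(p_0,\dots,p_{n-1})$ and $0<s\le2$, put
\[
M_s(P)=\Bigl(\frac1{n(n-1)}\sum_{i\ne j}|p_i-p_j|^s\Bigr)^{1/s},
\qquad
M_0(P)=\prod_{i\ne j}|p_i-p_j|^{1/(n(n-1))}.
\]
The cases $s=1$ and $s=0$ ask for the largest sum and the largest product of distances. The sum belongs, with area, perimeter and width, to the isodiametric problems surveyed by Audet, Hansen and Messine~\cite{survey}. The product was proposed, for arbitrary point sets, by Erd\H os, Herzog and Piranian~\cite{ehp}.

For convex equilateral small polygons, the area problem was solved by Audet~\cite{audet}: the regular polygon is optimal. For perimeter, Reinhardt~\cite{reinhardt} proved that every convex small $n$-gon satisfies
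\begin{equation}\label{eq:reinhardt}
L(P)\le L_n=2n\sin\frac{\pi}{2n},
\end{equation}
and that equilateral polygons attain the bound unless $n$ is a power of two. In the remaining case, the polygons $A_n$ of Bingane and Audet~\cite{ba} have $L_n-L(A_n)=O(n^{-4})$. Ayala Hoffmann and Ayala Coppola~\cite{source} recently gave a first order criterion for strict local maximality of perimeter, and showed that local maximisers of different perimeters coexist for $n=32$ and $n=64$. They point out that their rigidity condition does not involve the objective, so that the criterion applies to other functionals. This suggests that one rigid polygon might solve many extremal problems at once. Their coexistence result also warns that local information will not suffice to prove it.

We prove that this happens, globally, for all the means $M_s$. Let $n=2m$ be large. We construct a convex equilateral small $n$-gon $T_n$ whose pairs of vertices at unit distance are exactly
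\begin{equation}\label{eq:graph}
\begin{aligned}
&\{j,j+m\}&&\text{for every }j,\\
&\{j,j+m+1\}&&\text{whenever }\sin3\vartheta>0\text{ for all }\vartheta\in\bigl(2\pi j/n,\,2\pi(j+1)/n\bigr);
\end{aligned}
\end{equation}
see Figure~\ref{fig:T}. Our main result, Theorem~\ref{thm:main}, states that \emph{there is an $n_0$ such that, for every even $n\ge n_0$ and every $s\in[0,2]$, the polygon $T_n$ is the unique maximiser of $M_s$ among convex equilateral small $n$-gons}. In particular, the sum and product problems have an exact answer for all large powers of two. For odd $n$ the regular polygon is optimal; this is a short consequence of \eqref{eq:reinhardt} and an inequality of L\"uk\H o~\cite{luko}. The threshold $n_0$ comes from a compactness argument and is not computed. The theorem does not settle the perimeter problem, since $T_n$ has maximal perimeter only when $3$ divides $n$.

The independence of $s$ is a feature of the equilateral class. Without that restriction, if $3$ divides $n$, then $M_2$ is maximised by three equal clusters at the vertices of a unit triangle~\cite{wits}, and there $M_0$ vanishes.

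The closest earlier results concern the unrestricted problems. The largest sum of distances was found for $n=6,7$ by global optimisation~\cite{hexagon}. For the product, Danzer and Pommerenke~\cite{dp} showed that the regular polygon is not optimal for even $n\ge4$. Cambie, Decadt, Dong, Hu and Tang~\cite{cambie} gave a construction for $6\mid n$ that beats the regular polygon by a factor tending to $1.3044\ldots$, and obtained a smaller factor for general even $n$. The six arc pattern of $T_n$ for $6\mid n$, and this constant, are therefore due to them. We also recall an unrefereed online announcement of a solution of the unrestricted product problem for large $n$, which likewise reduces to a quadratic problem on a cube. We have not been able to check that announcement and do not use it, and we claim no priority for the unrestricted problem.

The proof has three stages. First, a maximiser is nearly regular, and its rescaled side directions converge to the solution of a quadratic problem on the circle. This is a relative of the Fourier form of the Blaschke--Lebesgue problem~\cite{harrell}. We solve it for all $s$ at once by Littlewood's subordination theorem and a truncation argument of Rogosinski~\cite{rogosinski}. Next, a comparison shows that all main diagonals of a maximiser have length exactly one. Such polygons are parametrised by a cube, subject to one complex equation. Finally, the multiplier balance on this cube and one second variation leave a single candidate, which does not depend on $s$.

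Section~2 introduces the coordinates and expands the objective. Section~3 solves the limit problem. Section~4 constructs $T_n$, and Section~5 proves its global maximality.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=4.2]
\path (0,0) coordinate (p0)
 ++(7.5:0.26105) coordinate (p1) ++(37.5:0.26105) coordinate (p2)
 ++(52.5:0.26105) coordinate (p3) ++(82.5:0.26105) coordinate (p4)
 ++(127.5:0.26105) coordinate (p5) ++(157.5:0.26105) coordinate (p6)
 ++(172.5:0.26105) coordinate (p7) ++(202.5:0.26105) coordinate (p8)
 ++(247.5:0.26105) coordinate (p9) ++(277.5:0.26105) coordinate (p10)
 ++(292.5:0.26105) coordinate (p11);
\draw[dashed] (p0)--(p1)--(p2)--(p3)--(p4)--(p5)--(p6)--(p7)--(p8)--(p9)--(p10)--(p11)--cycle;
\foreach \u/\w in {0/6,1/7,2/8,3/9,4/10,5/11} \draw[line width=0.3pt] (p\u)--(p\w);
\foreach \u/\w in {0/7,1/8,4/11,5/0,8/3,9/4} \draw[blue!75!black,line width=0.6pt] (p\u)--(p\w);
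\node[below,font=\tiny] at (p0) {0};
\node[below,font=\tiny] at (p1) {1};
\end{tikzpicture}
\caption{The graph \eqref{eq:graph} for $n=12$. Main diagonals are black, the other diameters are blue, and the sides are dashed.}
\label{fig:T}
\end{figure}

\section{Configuration Space and Mean Distances}

We identify $\R^2$ with $\C$ and write $t=\pi/n$ and $\omega=e^{2\ii t}$. For a sequence $f$ indexed by $\Z/n\Z$, let $\E f=n^{-1}\sum_jf_j$. Inner products, gradients and the norms $\|f\|_p$ refer to this mean. We regard $f$ as the step function on $\R/2\pi\Z$ with value $f_j$ on the \emph{cell} $[2jt,2(j+1)t)$, and we give the circle total measure one. For $n=2m$, we call $f$ \emph{periodic} if $f_{j+m}=f_j$ and \emph{antiperiodic} if $f_{j+m}=-f_j$. On the circle these words refer to translation by $\pi$. Constants $C$, and those in $O(\cdot)$, are independent of $n$ and of $s\in[0,2]$.

\begin{definition}
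A tuple $P=(p_0,\dots,p_{n-1})$ is a \emph{convex equilateral small $n$-gon}, or is \emph{feasible}, if it is a limit of strictly convex polygons labelled anticlockwise, its sides $e_j=p_{j+1}-p_j$ have a common length $\ell>0$, and $|p_i-p_j|\le1$ for all $i,j$. Its \emph{diameter graph} consists of the pairs at distance one.
\end{definition}

This is the feasible set of~\cite{source}. Modulo translations it becomes compact when $\ell=0$ is allowed, so each $M_s$ attains a maximum on it. Let $R_n$ be the regular $n$-gon inscribed in a circle of diameter one. Its chords have lengths $\sin kt$. We use the objective
\[
F(P)=\log\frac{M_s(P)}{M_s(R_n)}.
\]

\subsection{Maximisers are nearly regular}
The first lemma is L\"uk\H o's inequality~\cite{luko} with a remainder.

\begin{lemma}\label{lem:luko}
Let $n\ge5$ and let $P$ be feasible. Write $e_j=\ell\sum_lz_l\omega^{lj}$ and $\Sigma=\sum_{l\ne\pm1}|z_l|^2$. Then
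\[
e^{2F(P)}\le\frac{\ell^2}{\sin^2t}\Bigl(1-\frac\Sigma4\Bigr),
\qquad |z_1z_{-1}|\le2\sqrt\Sigma,\qquad |z_{-1}|^2\le\frac12 .
\]
\end{lemma}

\begin{proof}
We have $z_0=0$ and $\sum|z_l|^2=1$. Put $w_k=\sin^s(kt)/\sum_{r=1}^{n-1}\sin^s(rt)$. Then $e^{F(P)}$ is the power mean of order $s$ of the ratios $|p_{j+k}-p_j|/\sin kt$, where $j$ is uniform and $k$ has weight $w_k$. Bounding it by the quadratic mean and using Parseval's identity gives
\[
e^{2F(P)}\le\frac{\ell^2}{\sin^2t}\sum_{l=1}^{n-1}|z_l|^2\sum_{k=1}^{n-1}w_kq_{kl},
\qquad q_{kl}=\frac{\sin^2(klt)\,\sin^2t}{\sin^2(lt)\,\sin^2(kt)} .
\]
We claim that $q_{kl}\le1$. By symmetry we may take $k\le n/2$. After complete periods are removed, $\sum_{j=0}^{k-1}\omega^{lj}$ is a sum of $k'\le k$ distinct $n$th roots of unity. Its modulus is at most that of a sum of $k'$ consecutive ones, hence at most $\sin kt/\sin t$. This proves the claim. Since $w_k\ge n^{-1}\sin^2kt$, for $l\ne0,\pm1$ we obtain
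\[
\sum_kw_k(1-q_{kl})\ge\frac12\Bigl(1-\frac{\sin^2t}{\sin^2lt}\Bigr)\ge\frac14 ,
\]
and the first inequality follows.

As $|e_j|$ is constant, $\sum_lz_{l+2}\bar z_l=0$. Every term other than $z_1\bar z_{-1}$ has an index outside $\{\pm1\}$, so the Cauchy--Schwarz inequality gives the second assertion. The third holds because the signed area $\frac14n\ell^2\sum_l|z_l|^2\cot lt$ is nonnegative.
\end{proof}

\begin{proposition}\label{prop:odd}
For odd $n\ge3$ and $s\in[0,2]$, the regular $n$-gon of diameter one is the unique feasible maximiser of $M_s$, up to congruence.
\end{proposition}

\begin{proof}
The case $n=3$ is clear. Otherwise \eqref{eq:reinhardt} and Lemma~\ref{lem:luko} give $e^F\le2\sin(t/2)/\sin t$, and the regular polygon of diameter one attains this value. Equality forces $\ell=2\sin(t/2)$, $\Sigma=0$ and $z_{-1}=0$.
\end{proof}

From now on, $n=2m$ is even and sufficiently large.

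\begin{lemma}\label{lem:near}
Let $P$ be feasible with $F(P)\ge0$. Then $\sin t\le\ell\le2\sin(t/2)$ and, after a rotation,
\begin{equation}\label{eq:phi}
e_j=\ell\,e^{\ii(2jt+\phi_j)},
\end{equation}
where $\phi$ is real, $\E\phi=0$, $\|\phi\|_2=O(t)$ and $\|\phi\|_\infty=O(t^{2/3})$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:luko} and \eqref{eq:reinhardt} give the bounds on $\ell$, then $\Sigma\le t^2$, and then $z_{-1}=O(t)$. Thus $|z_1|=1-O(t^2)$. Rotating so that $z_1>0$ gives \eqref{eq:phi} with $\|\phi\|_2=O(t)$, and a further rotation makes $\E\phi=0$. In particular $\|\phi\|_\infty=O(t^{1/2})$, so convexity implies $\phi_{j+1}-\phi_j\ge-2t$. If $|\phi_j|=A$, it follows that $|\phi|\ge A/2$ at no fewer than $A/(4t)$ indices. Hence $A^3=O(\|\phi\|_2^2)$.
\end{proof}

\subsection{Expansion of the objective}
For an interval $I=\{j,\dots,j+k-1\}$ with $1\le k\le m$, define
\[
\mu_I(f)=\frac{\sum_{i\in I}\omega^if_i}{\sum_{i\in I}\omega^i}
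=\frac{\sin t}{\sin kt}\sum_{r=0}^{k-1}e^{\ii(2r-k+1)t}f_{j+r},
\qquad X_I(\phi)=\log|\mu_I(e^{\ii\phi})| .
\]
The coefficients of $\mu_I$ sum to one and have modulus at most $\pi/(2k)$. Let $\E_I$ average over intervals with $j$ uniform and with length distribution $\nu_k=2w_k$ for $k<m$ and $\nu_m=w_m$. Let $\E^0_I$ average over the intervals of length $m$. Set
\[
\Phi=\frac1s\log\E_Ie^{sX_I},\qquad \Phi^0=\E_I^0X_I,\qquad \Psi=\Phi-\Phi^0,
\]
where $\Phi=\E_IX_I$ if $s=0$. These functions of $\phi$ are invariant under cyclic shifts.

\begin{definition}
The \emph{main diagonals} of a feasible polygon are $d_j=p_j-p_{j+m}$. Their \emph{slack} is $\delta=-t^{-2}\,\E\log|d_j|\ge0$.
\end{definition}

For a polygon with sides \eqref{eq:phi}, we have $|p_{j+k}-p_j|/\sin kt=(\ell/\sin t)e^{X_I(\phi)}$. Therefore
\begin{equation}\label{eq:F}
F(P)=\log\frac{\ell}{\sin t}+\Phi(\phi)=\Psi(\phi)-t^2\delta .
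\end{equation}

\begin{lemma}\label{lem:taylor}
If $\|\phi\|_\infty\le\frac14$, $1\le r\le4$ and $\sum_{i=1}^r1/p_i=1$, then
\begin{equation}\label{eq:holder}
|D^r\Phi(\phi)[\xi_1,\dots,\xi_r]|\le C\prod_i\|\xi_i\|_{p_i},
\end{equation}
and the same holds for $\Phi^0$. Both functions and their gradients vanish at $0$. Their Hessians there are $K-\mathrm{Id}$ and $K^0-\mathrm{Id}$. Here $(Kf)_j=n^{-1}\sum_rK_rf_{j+r}$, likewise for $K^0$, and the even kernels are given for $0\le r\le m$ by
\begin{align}
K_r&=\sum_{k=r+1}^mn\nu_k\frac{\sin^2t}{\sin^2kt}
\Bigl(\frac s2(k-r)\cos2rt+\frac{2-s}2\,\frac{\sin2(k-r)t}{\sin2t}\Bigr),\label{eq:kernel}\\
K^0_r&=\tfrac12n\tan t\,\sin2rt .\notag
\end{align}
In particular, $K^0$ annihilates antiperiodic sequences.
\end{lemma}

\begin{proof}
In the stated range $|\mu_I(e^{\ii\phi})-1|<\frac12$, and $D\Phi=\E_I(e^{sX_I}DX_I)/\E_Ie^{sX_I}$. Further differentiation gives a bounded number of terms. Each is a product of averages over $I$ of bounded factors times expressions $\mu_I(e^{\ii\phi}\prod_{i\in S}\xi_i)$, and each $\xi_i$ occurs exactly once in each term. H\"older's inequality, applied within $I$ and then over $I$, proves \eqref{eq:holder}.

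To second order,
\[
X_I=-\Im\mu_I(\phi)-\tfrac12\Re\mu_I(\phi^2)+\tfrac12\Re\bigl(\mu_I(\phi)^2\bigr).
\]
Since $\E_I\mu_I(f)=\E f$, the linear part of $\Phi$ vanishes, and its quadratic part is $\frac12\langle K\phi,\phi\rangle-\frac12\|\phi\|_2^2$ with
\begin{equation}\label{eq:form}
\langle Kf,f\rangle=\E_I\Bigl[\frac s2|\mu_I(f)|^2+\frac{2-s}2\Re\bigl(\mu_I(f)^2\bigr)\Bigr].
\end{equation}
Collecting the coefficient of $f_jf_{j+r}$ gives \eqref{eq:kernel}. The function $\Phi^0$ is the case in which $s=0$ and $\nu$ is concentrated at $m$. Its kernel is periodic, which gives the last assertion.
\end{proof}

Put $\gamma_j=\prod_{r=1}^j\frac{2r-s}{2r+s}$, with $\gamma_0=1$, and $\Lambda_j=\gamma_0+\dots+\gamma_{j-1}$. For $l\ge3$, define
\begin{equation}\label{eq:lambda}
\lambda_l=\lambda_l(s)=\frac s4\Bigl(\frac{\Lambda_{l+1}}{(l+1)^2}+\frac{\Lambda_{l-1}}{(l-1)^2}\Bigr)+\frac{2-s}2\,\frac{\Lambda_l-1}{l^2-1}.
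\end{equation}

\begin{lemma}\label{lem:kernel}
Let $n\to\infty$ and $s=s_n\to s_\infty\in[0,2]$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item For $0\le r<m$, $|K_{r+1}-K_r|\le C/(r+1)$.
\item The kernel of $K$ converges to an even function $\kappa$, in $L^2$ and uniformly away from $0$, and $\kappa$ is continuous away from $0$. If $s_\infty>0$, then uniform convergence and continuity hold on the whole circle. If $s_\infty=0$, then $K_r\to+\infty$ whenever $r=o(n)$.
\item For $l\ge3$, $\widehat\kappa(\pm l)=\lambda_l(s_\infty)$.
\item If $f^n$ converges weakly in $L^2$ to an antiperiodic $f$, then $Kf^n\to\kappa*f$ and $K^0f^n\to0$ uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $n\nu_k\le C(k/n)^s$. The bracket in \eqref{eq:kernel} is $O(k)$, and changes by $O(1)$ when $r$ increases by one. This gives (1), and shows that the $k$th term is $O((k/n)^s/k)$. Hence $|K_r|\le C\log(n/(r+1))$ for $r<m$.

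Let $w(\alpha)$ be the probability density on $(0,\pi)$ proportional to $\sin^{s_\infty}\alpha$. Then \eqref{eq:kernel} is a Riemann sum for
\[
\kappa(\vartheta)=\frac\pi2\int_{\vartheta/2}^{\pi/2}
\bigl(s_\infty(2\alpha-\vartheta)\cos\vartheta+(2-s_\infty)\sin(2\alpha-\vartheta)\bigr)\frac{w(\alpha)}{\sin^2\alpha}\,d\alpha,
\qquad0<\vartheta\le\pi .
\]
The convergence is uniform away from $0$, and holds in $L^2$ by the logarithmic bound. If $s_\infty>0$, the terms with $k\le\eta n$ have a total that tends to zero with $\eta$, uniformly in $r$ and large $n$. If $s_\infty=0$, the integral diverges at $\vartheta=0$. All terms are nonnegative for $r\le n/4$, so Fatou's lemma completes the proof of (2).

For (3), write $s$ for $s_\infty$. Apply \eqref{eq:form} to $f_j=\sqrt2\cos2ljt$ and pass to the limit. This gives
\[
\widehat\kappa(l)=\int_0^\pi\Bigl(\frac s4(B_+^2+B_-^2)+\frac{2-s}2B_+B_-\Bigr)w\,d\alpha,
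\qquad B_\pm=\frac{\sin(l\pm1)\alpha}{(l\pm1)\sin\alpha}.
\]
Let $G_j=\int_0^\pi\frac{\sin(2j+1)\alpha}{\sin\alpha}w\,d\alpha$. Integrating the derivative of $\sin(2j\alpha)\sin^s\alpha$ gives $(2j+s)G_j=(2j-s)G_{j-1}$. Thus $G_j=\gamma_j$, and summation gives $\int_0^\pi\frac{\sin^2j\alpha}{\sin^2\alpha}w\,d\alpha=\Lambda_j$. Now (3) follows from the identity $\sin(l+1)\alpha\,\sin(l-1)\alpha=\sin^2l\alpha-\sin^2\alpha$.

Finally, the kernel of $K^0$ tends uniformly to the periodic function $\frac\pi2|\sin\vartheta|$. The translates of an $L^2$ function form a compact subset of $L^2$, so (4) follows from the convergence of the kernels.
\end{proof}

\section{The Limit Problem}

Fix $s\in[0,2]$. Let $\Kcal$ multiply the $l$th Fourier coefficient by $\lambda_{|l|}$ when $l$ is odd and $|l|\ge3$, and by zero otherwise. Set $Q(f)=\langle\Kcal f,f\rangle$.

\begin{definition}
A real function $f\in L^2$ is \emph{admissible} if it is antiperiodic and $\widehat f(1)=0$. The \emph{square wave} is the admissible function $h_*(\vartheta)=\frac12\sgn\sin3\vartheta$, taken to be right continuous. We write $u_*=\Kcal h_*$.
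\end{definition}

\begin{lemma}\label{lem:lambda}
The $\lambda_l$ are positive and strictly decreasing, and $\lambda_l\le1/(l+1)$. Moreover,
\begin{equation}\label{eq:bounds}
Q(f)\le\tfrac14\|f\|_2^2,\qquad\|\Kcal f\|_\infty\le0.57\,\|f\|_2 .
\end{equation}
The function $u_*$ is continuous. It vanishes at the multiples of $\pi/3$, and $u_*h_*>0$ elsewhere.
\end{lemma}

\begin{proof}
The $\gamma_j$ are nonnegative and nonincreasing, and hence so are the averages $\Lambda_j/j$ and $(\Lambda_j-1)/(j-1)$. The first average is positive, and so is the second if $s<2$. This proves positivity and strict monotonicity. For $j\ge2$ the two averages are at most $2/(2+s)$ and $(2-s)/(2+s)$. Therefore
\[
(l+1)\lambda_l\le\frac{3s+(2-s)^2}{2(2+s)}\le1 .
\]
The bounds \eqref{eq:bounds} follow, since $2\sum_{l\ge3\text{ odd}}(l+1)^{-2}=\frac12(\pi^2/6-1)<0.57^2$.

Finally, $u_*(\vartheta)=\frac2\pi\sum_{j\text{ odd}}j^{-1}\lambda_{3j}\sin3j\vartheta$, and the coefficients are summable and strictly decreasing. On $(0,\pi)$ we have $\sin v+\sin3v+\dots+\sin(2N-1)v=\sin^2Nv/\sin v\ge0$, with strict inequality for $N=1$. Summation by parts gives the sign of $u_*$.
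\end{proof}

We use Littlewood's subordination theorem in the following form \cite[Ch.~6]{duren}. If $G$ is a polynomial and $W$ is an analytic self map of the unit disc with $W(0)=0$, then $\|G\circ W\|_{H^2}\le\|G\|_{H^2}$. Here the $H^2$ norm is the $\ell^2$ norm of the Taylor coefficients.

\begin{proposition}\label{prop:subord}
If $f$ is admissible and $|f|\le\frac12$, then $Q(f)\le Q(h_*)$. Equality holds only for translates of $h_*$.
\end{proposition}

\begin{proof}
The real part of $H(z)=2\sum_{l\ge3}\widehat f(l)z^l$ is the Poisson extension of $f$. Hence $H$ maps the disc into the strip $|\Re z|<\frac12$. The function $G(z)=\frac2\pi\arctan z$ maps the disc conformally onto this strip. Thus $H=G\circ W$, where $W$ is a self map of the disc that vanishes to order at least three at $0$.

Let $G_N$ consist of the terms of $G$ of degree at most $N/3$. Then $H$ and $G_N\circ W$ have the same coefficients up to degree $N$. By Littlewood's theorem,
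\[
\sum_{l=3}^N|\widehat f(l)|^2\le\frac14\|G_N\|_{H^2}^2
=\sum_{\substack{j\text{ odd}\\3j\le N}}\frac1{\pi^2j^2}
=\sum_{l=3}^N|\widehat{h_*}(l)|^2 .
\]
Multiply by $2(\lambda_N-\lambda_{N+1})>0$ and sum over $N\ge3$ to obtain $Q(f)\le Q(h_*)$. Equality forces $|\widehat f(3)|=1/\pi$. For $|f|\le\frac12$ this happens only if $f$ is a translate of $h_*$.
\end{proof}

The bound $|f|\le\frac12$ will correspond to main diagonals of length one. We also need to know how much can be gained by violating it.

\begin{proposition}\label{prop:excess}
Let $f$ be admissible with $\|f\|_2^2\le\frac13$, and put $\varepsilon=\|(|f|-\frac12)_+\|_1$. Then $Q(f)\le Q(h_*)+1.7\,\varepsilon$.
\end{proposition}

\begin{proof}
Let $\chi$ be the truncation of $f$ to $[-\frac12,\frac12]$, so that $\|f-\chi\|_1=\varepsilon\le\|f\|_2<0.58$. By \eqref{eq:bounds},
\[
Q(f)-Q(\chi)=\langle\Kcal(f+\chi),f-\chi\rangle\le0.57\,(0.58+0.5)\,\varepsilon\le0.62\,\varepsilon .
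\]
The first harmonic $\chi_1$ of $\chi$ is also that of $\chi-f$, so $|\chi_1|\le2\varepsilon$. Proposition~\ref{prop:subord} therefore applies to $(\chi-\chi_1)/(1+4\varepsilon)$. As $Q(h_*)\le\frac1{16}$, it gives
\[
Q(\chi)\le(1+4\varepsilon)^2Q(h_*)\le Q(h_*)+\tfrac12\varepsilon+\varepsilon^2\le Q(h_*)+1.08\,\varepsilon .\qedhere
\]
\end{proof}

\section{The Polygons \texorpdfstring{$T_n$}{Tn}}

Consider a closed polygon with sides \eqref{eq:phi}. Write $\phi=x+y$, with $x$ antiperiodic and $y$ periodic, and put
\[
\beta_j=2jt+y_j,\qquad h_j=\frac{\sin x_j}{\ell},\qquad c_j=\ell\cos x_j .
\]
Then $e_j=\ell e^{\ii(\beta_j+x_j)}$ and $e_{j+m}=-\ell e^{\ii(\beta_j-x_j)}$. The closing condition $\sum e_j=0$ is equivalent to the first of the identities
\begin{equation}\label{eq:close}
\E\,h_je^{\ii\beta_j}=0,\qquad d_{j+1}-d_j=2c_je^{\ii\beta_j}.
\end{equation}
The two \emph{cross diagonals} $p_{j+1}-p_{j+m}$ and $p_j-p_{j+m+1}$ are, respectively,
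\begin{equation}\label{eq:cross}
\tfrac12(d_j+d_{j+1})\pm\ii\ell^2h_je^{\ii\beta_j}.
\end{equation}

\subsection{Polygons with unit main diagonals}
Equilateral polygons with equal main diagonals are discrete versions of Zindler curves; compare~\cite{tabachnikov}. We parametrise the ones that we need by the sequence $h$.

Put $\Theta(\ell,u)=\arcsin\bigl(\ell\sqrt{1-\ell^2u^2}\bigr)$. For $|\ell|\le\frac12$ and $|u|\le1$, this is $\ell$ plus $\ell^3$ times a smooth function. Let $g$ be antiperiodic with $\|g\|_\infty<1$. The equation $\E\,\Theta(\ell,g_j)=t$ has a unique solution $\ell(g)\in(0,2t)$, and $\ell(g)=t+O(t^3)$. Set
\[
\theta_j(g)=\Theta(\ell(g),g_j),\qquad x_j(g)=\arcsin(\ell(g)g_j).
\]
Let $y(g)$ be the periodic sequence of mean zero with $y_{j+1}-y_j=\theta_j+\theta_{j+1}-2t$. Finally, define
\[
\phi(g)=x(g)+y(g),\qquad Z(g)=\E\,g_j\omega^je^{\ii y_j(g)},\qquad J(g)=t^{-2}\Psi(\phi(g)).
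\]
Uniformly in $j$, we have $x_j(g)=tg_j+O(t^3)$ and $y_j(g)=O(t^2)$.

\begin{lemma}\label{lem:cube}
If $\|g\|_\infty\le\frac12$ and $Z(g)=0$, then $\ell(g)$ and $\phi(g)$ define, through \eqref{eq:phi}, a strictly convex feasible polygon $P(g)$ with $F(P(g))=t^2J(g)$. Its diameter graph consists of all pairs $\{j,j+m\}$ and of the pairs $\{j,j+m+1\}$ with $g_j=\frac12$.
\end{lemma}

\begin{proof}
Here $h=g$ and $c_j=\sin\theta_j$, and the polygon closes by \eqref{eq:close}. The antiperiodic sequences $d_j$ and $-\ii e^{\ii(\beta_j-\theta_j)}$ have the same increments, so they coincide. Thus $|d_j|=1$, and \eqref{eq:F} gives the value of $F$. By \eqref{eq:cross}, the cross diagonals have lengths $\cos\theta_j\mp\ell^2g_j$. Since
\[
(1-\ell^2|g_j|)^2-\cos^2\theta_j=\ell^2(1-2|g_j|),
\]
the longer one has length at most one, with equality exactly when $|g_j|=\frac12$.

As $|x_j|<\theta_j$, the directions of $e_j$ and $-e_{j+m}$ lie in the interval $(\beta_j-\theta_j,\beta_j+\theta_j)$. These intervals follow one another once around the circle, so the polygon $P=P(g)$ is strictly convex. The boundary of its difference body $P-P$ is obtained by arranging the sides of $P$ and $-P$ in order of direction. It therefore passes from $d_j$ to $d_{j+1}$ through one of the two cross diagonals. Hence $P$ is small and has no other diameters.
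\end{proof}

\begin{lemma}\label{lem:errors}
For $\|g\|_\infty\le\frac12$, the remainders
\[
J(g)-\tfrac12\langle Kg,g\rangle\qquad\text{and}\qquad Z(g)-\E\,g_j\omega^j
\]
are $O(t^2)$. Their first and second derivatives in an antiperiodic direction $\xi$ with $\|\xi\|_\infty\le1$ are $O(t^2\|\xi\|_1)$.
\end{lemma}

\begin{proof}
Dots denote derivatives in the direction $\xi$. We have $\Theta_\ell=1+O(t^2)$, while $\Theta_u$ and $\Theta_{uu}$ are $O(t^3)$. Differentiating the definitions twice gives
\begin{gather*}
|\dot\ell|+|\ddot\ell|+\|\dot\theta\|_1+\|\ddot\theta\|_1+\|\dot x-t\xi\|_1+\|\ddot x\|_1=O(t^3\|\xi\|_1),\\
\|\dot y\|_\infty+\|\ddot y\|_\infty=O(t^2\|\xi\|_1),\qquad\|\dot x\|_\infty=O(t).
\end{gather*}
The assertions about $Z$ follow. By \eqref{eq:holder}, $K$ is bounded on $L^\infty$, so the required bounds also hold for $t^{-2}\langle Kx,x\rangle-\langle Kg,g\rangle$.

It remains to treat $t^{-2}S$, where $S(x,y)=\Psi(x+y)-\frac12\langle Kx,x\rangle$. Invariance under the shift by $m$ shows that $S$ is even in $x$. By Lemma~\ref{lem:taylor}, $S$, $S_y$ and $S_{xx}$ vanish at the origin. Measure multilinear forms with the $L^1$ norm on any one argument and the $L^\infty$ norm on the others. For $\|x\|_\infty=O(t)$ and $\|y\|_\infty=O(t^2)$, Taylor's formula and \eqref{eq:holder} give
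\[
S=O(t^4),\quad S_x=O(t^3),\quad S_y,\,S_{xx}=O(t^2),\quad S_{xy}=O(t),\quad S_{yy}=O(1).
\]
By the chain rule, $\dot S$ and $\ddot S$ are $O(t^4\|\xi\|_1)$.
\end{proof}

\subsection{The construction of \texorpdfstring{$T_n$}{Tn}}
We shall twice use the following form of the contraction principle. Let $G$ map the closed disc of radius $\rho$ about $v_0\in\R^2$ to $\R^2$, and let $A$ be linear and invertible. If $A^{-1}G-\mathrm{id}$ is $\frac12$-Lipschitz and $|A^{-1}G(v_0)|\le\rho/2$, then $G$ has exactly one zero in the disc, and it lies within $2|A^{-1}G(v_0)|$ of $v_0$.

For $\tau=(\tau_0,\tau_1,\tau_2)$ near $\tau^*=(0,\pi/3,2\pi/3)$, consider the antiperiodic function with values $\frac12,-\frac12,\frac12$ on the intervals $(\tau_0,\tau_1)$, $(\tau_1,\tau_2)$, $(\tau_2,\tau_0+\pi)$. Let $g^\tau$ be the sequence of its averages over the cells.

\begin{proposition}\label{prop:T}
There is a $\rho>0$ such that, for all large even $n$, exactly one $\tau$ satisfies $\tau_0=0$, $|\tau-\tau^*|\le\rho$ and $Z(g^\tau)=0$. The polygon
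\[
T_n=P(g^\tau)
\]
is feasible and has diameter graph \eqref{eq:graph}. If $3\mid n$, it has $n$ diameters and $L(T_n)=L_n$. Otherwise it has $n-2$ diameters and
\[
L_n-L(T_n)=\frac{4\pi^3}{9n^3}+O(n^{-4}).
\]
\end{proposition}

\begin{proof}
The map $\tau\mapsto Z(g^\tau)$ is continuous and piecewise smooth. By Lemma~\ref{lem:errors}, its partial derivatives are $(-1)^{q+1}e^{\ii\tau_q}/\pi+O(t)$ for $q=0,1,2$. The function $g^{\tau^*}-h_*$ is supported on at most four cells and has mean zero on each of them. Hence $Z(g^{\tau^*})=O(t^2)$. Since $e^{\ii\pi/3}$ and $e^{2\ii\pi/3}$ are independent over $\R$, the contraction principle gives existence and uniqueness, with $\tau=\tau^*+O(t^2)$.

If $3\mid n$, then $g^{\tau^*}=h_*$. All $\theta_j$ then equal $t$, so $y=0$ and $Z=0$. Thus $\tau=\tau^*$, and $\Theta(\ell,\frac12)=t$ gives $\ell=2\sin(t/2)$.

If $3\nmid n$, each of $\pi/3$ and $2\pi/3$ divides its cell in the ratio $1:2$ or $2:1$. Hence $g^\tau$ has four entries $\pm\frac16+O(t)$ and agrees with $h_*$ elsewhere. Write $\ell=2\sin(z/2)$. Then $\theta_j=z+t^3/9+O(t^4)$ at these four indices and $\theta_j=z$ at all others. So $nz=\pi-4t^3/9+O(t^4)$, which gives the perimeter. In both cases the diameter graph is read off from Lemma~\ref{lem:cube}.
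\end{proof}

The exponent $s$ plays no part in this construction. Since $g^\tau\to h_*$ in $L^2$, Lemmas~\ref{lem:kernel} and~\ref{lem:errors} show that, if $s_n\to s_\infty$, then
\begin{equation}\label{eq:value}
t^{-2}F(T_n)\longrightarrow\tfrac12Q(h_*)=\frac1{\pi^2}\sum_{j\text{ odd}}\frac{\lambda_{3j}(s_\infty)}{j^2}.
\end{equation}

\section{Global Maximality of \texorpdfstring{$T_n$}{Tn}}

In the next three subsections, $n$ tends to infinity through even values, $s_n\to s_\infty\in[0,2]$, and $P=P_n$ is a feasible maximiser of $M_{s_n}$. We pass to subsequences freely. The objects $\Kcal$, $Q$ and $u_*$ refer to $s_\infty$, so that $\kappa*f=\Kcal f$ for admissible $f$. As $R_n$ is feasible, $F(P)\ge0$. We normalise $P$ as in Lemma~\ref{lem:near} and use the notation $x,y,\beta,h,c$ of Section~4.

\subsection{The limit of the maximisers}
The errors in the following lemma are proportional to the slack. This is what will allow us to reach an exact conclusion.

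\begin{lemma}\label{lem:slack}
We have $\|(|h|-\frac12)_+\|_1\le(1+o(1))\delta$. If $g$ is antiperiodic, $\|g\|_\infty\le\frac12$ and $\|h-g\|_1=O(\delta)$, then
\[
|\ell-\ell(g)|=O(t^2\delta),\qquad\|y-y(g)\|_1=O(t\delta),\qquad\|x-x(g)-t(h-g)\|_1=o(t)\,\delta .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:near}, $d_j=-\ii e^{\ii(2j-1)t}(1+O(t))$. We can therefore write
\[
\tfrac12(d_j+d_{j+1})=(b_j-\ii a_j)e^{\ii\beta_j},\qquad a_j=1+O(t),\quad b_j=O(t^{2/3}),
\]
with $a_j,b_j$ real. Put $\sigma_j=1-\frac12(|d_j|^2+|d_{j+1}|^2)\ge0$. Then $\E\sigma\le2t^2\delta$. By \eqref{eq:close},
\[
a_j^2+b_j^2+c_j^2=1-\sigma_j,\qquad4b_jc_j=|d_{j+1}|^2-|d_j|^2 .
\]
The last difference has modulus at most $2\sigma_j$, so $b_j=O(\sigma_j/t)$.

The cross diagonals have length at most one, which means that $b_j^2+(a_j+\ell^2|h_j|)^2\le1$. As $c_j^2=\ell^2-\ell^4h_j^2$, this reads
\[
2a_j|h_j|+2\ell^2h_j^2\le1+\sigma_j/\ell^2 .
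\]
Suppose that $|h_j|\ge\frac12$. Then $a_j^2\ge(1-\ell^2/2)^2-\sigma_j-b_j^2$, so $a_j+\ell^2/2\ge1-O(\sigma_j/t)$. Consequently
\[
2a_j\bigl(|h_j|-\tfrac12\bigr)\le\sigma_j/\ell^2+O(\sigma_j/t).
\]
Averaging proves the first assertion.

Let $\psi_j$ be the argument of $\ii d_j$ nearest to $(2j-1)t$. Since $\arcsin'=1+O(t^{4/3})$ on the relevant range,
\begin{equation}\label{eq:angles}
\begin{aligned}
\beta_j-\psi_j&=\arcsin\frac{c_j-b_j}{|d_j|}=\Theta(\ell,h_j)-b_j+O(\sigma_j),\\
\psi_{j+1}-\beta_j&=\arcsin\frac{c_j+b_j}{|d_{j+1}|}=\Theta(\ell,h_j)+b_j+O(\sigma_j).
\end{aligned}
\end{equation}
Adding and averaging gives $\E\,\Theta(\ell,h_j)=t+O(t^2\delta)$. Also $\Theta(\ell,h_j)-\Theta(\ell,g_j)=O(t^2|h_j-g_j|)$, because $h_j=O(t^{-1/3})$. Hence $|\ell-\ell(g)|=O(t^2\delta)$, and then $\sum_j|\Theta(\ell,h_j)-\theta_j(g)|=O(t\delta)$.

Summing \eqref{eq:angles} now shows that $y_j-y_j(g)+b_j$ is constant up to $O(t\delta)$. Both $y$ and $y(g)$ have mean zero, and $\|b\|_1=O(t\delta)$. This proves the estimate for $y$. The last estimate follows from $x_j=\arcsin(\ell h_j)$ and the mean value theorem.
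\end{proof}

\begin{proposition}\label{prop:limit}
We have $\delta\to0$. After a cyclic relabelling, $\phi/t\to h_*$ weakly in $L^2$ and $h\to h_*$ in $L^1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:near}, we may assume that $\phi/t$ converges weakly to a function $f$ of mean zero. Expanding $\E\,\omega^je^{\ii\phi_j}=0$ gives $\widehat f(1)=0$. By \eqref{eq:F} and \eqref{eq:holder}, $t^2\delta\le\Psi(\phi)=O(t^2)$.

For $I=\{j,\dots,j+m-1\}$ we have $\log|d_j|=-\Im\mu_I(\phi)+O(t^2)$. These logarithms are nonpositive and have mean $O(t^2)$. Thus $\E^0_I|\Im\mu_I(\phi/t)|\to0$, and in the limit
\[
\int_{-\pi/2}^{\pi/2}f(\vartheta+v)\sin v\,dv=0\qquad\text{for all }\vartheta .
\]
Since $\int_{-\pi/2}^{\pi/2}\sin lv\,\sin v\,dv\ne0$ for even $l\ne0$, the function $f$ is admissible. It is therefore also the we<br>ak limit of $x/t$ and of $h$.

By \eqref{eq:holder}, the cubic remainders in $\Phi(\phi)$ and $\Psi(\phi)$ are $O(\|\phi\|_\infty\|\phi\|_2^2)=o(t^2)$. Lemma~\ref{lem:kernel}(4) gives
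\[
t^{-2}\Psi(\phi)\to\tfrac12Q(f),\qquad\limsup t^{-2}\Phi(\phi)\le\tfrac12Q(f)-\tfrac12\|f\|_2^2 .
\]
Reinhardt's bound gives $\log(\ell/\sin t)\le t^2/8+O(t^4)$. From $F(P)\ge0$ and \eqref{eq:F} we deduce $\|f\|_2^2\le\frac14+Q(f)$. Hence $\|f\|_2^2\le\frac13$, by \eqref{eq:bounds}.

Put $\varepsilon=\|(|f|-\frac12)_+\|_1$. Lemma~\ref{lem:slack} and weak lower semicontinuity give $\varepsilon\le\liminf\delta$. On the other hand, $F(P)\ge F(T_n)$. So \eqref{eq:F}, \eqref{eq:value} and Proposition~\ref{prop:excess} yield
\[
\varepsilon\le\limsup\delta\le\tfrac12\bigl(Q(f)-Q(h_*)\bigr)\le0.85\,\varepsilon .
\]
Thus $\varepsilon=0$, $\delta\to0$ and $Q(f)=Q(h_*)$. By Proposition~\ref{prop:subord}, $f$ is a translate of $h_*$, and a relabelling makes $f=h_*$. Convergence in $L^1$ follows from the pointwise inequality
\[
|h-h_*|\le2h_*(h_*-h)+2\bigl(|h|-\tfrac12\bigr)_+ .\qedhere
\]
\end{proof}

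\subsection{All main diagonals are active}

\begin{proposition}\label{prop:active}
For large $n$ we have $\delta=0$. Moreover, $\|h\|_\infty\le\frac12$, $Z(h)=0$, and $P=P(h)$ up to translation.
\end{proposition}

\begin{proof}
Suppose that $\delta>0$ along a subsequence. Let $\chi$ be the truncation of $h$ to $[-\frac12,\frac12]$. Lemma~\ref{lem:slack} and \eqref{eq:close} give
\[
\|h-\chi\|_1\le(1+o(1))\delta,\qquad Z(\chi)=O(\delta),
\]
and $\chi\to h_*$ in $L^1$. We restore the closing condition by changing $\chi$ only where $u_*$ is small.

Fix a small $\eta>0$. For $q=1,2$, let $U_q$ be the set of indices with $|2jt-q\pi/3|<\eta$. Let $\xi^{q,\pm}$ be the antiperiodic sequence that equals $\pm\frac12-\chi_j$ on $U_q$ and vanishes outside $U_q\cup(U_q+m)$. Its $L^1$ norm tends to $\eta/\pi$. For $v\in\R^2$ with $|v|\le\eta/4$, put
\[
g(v)=\chi+\sum_{q=1}^2|v_q|\,\frac{\xi^{q,\sgn v_q}}{\|\xi^{q,\sgn v_q}\|_1},
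\]
omitting a term if $v_q=0$. Then $\|g(v)\|_\infty\le\frac12$. By Lemma~\ref{lem:errors}, the partial derivatives of $Z(g(v))$ are $e^{\ii q\pi/3}+O(\eta+t^2)$ off the axes. Since $\delta\to0$, the contraction principle gives a sequence $g=g(v)$ with $Z(g)=0$ and $\|g-\chi\|_1\le C\delta$. The constant $C$ does not depend on $\eta$.

Let $\phi'$ lie on the segment from $\phi(g)$ to $\phi$. Both $\phi(g)/t$ and $\phi/t$ converge weakly to $h_*$. Hence Lemmas~\ref{lem:taylor} and~\ref{lem:kernel} give, uniformly in $j$ and along the segment,
\[
\nabla\Psi(\phi')_j=\bigl((K-K^0)\phi'\bigr)_j+O(t^{4/3})=t\,u_*(2jt)+o(t).
\]
The antiperiodic sequence $u_*(2jt)$ is orthogonal to $y-y(g)$. Integrating along the segment and using Lemma~\ref{lem:slack}, we obtain
\begin{align*}
\Psi(\phi)-\Psi(\phi(g))&=t^2\,\E\bigl[u_*(2jt)(h_j-g_j)\bigr]+o(t^2)\,\delta\\
&\le t^2\delta\Bigl(\|u_*\|_\infty+C\max_{j\in U_1\cup U_2}|u_*(2jt)|+o(1)\Bigr).
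\end{align*}
By Lemma~\ref{lem:lambda}, $\|u_*\|_\infty\le0.285$ and $u_*$ vanishes at $\pi/3$ and $2\pi/3$. For small $\eta$ and large $n$ the bracket is thus less than one. Then \eqref{eq:F} gives $F(P)<F(P(g))$, which contradicts maximality.

Hence $\delta=0$. The other assertions follow from Lemma~\ref{lem:slack}, with $g=h$, and from \eqref{eq:close}.
\end{proof}

\subsection{The multiplier balance}
By Proposition~\ref{prop:active} and Lemma~\ref{lem:cube}, $h$ maximises $J$ over the antiperiodic sequences with $\|g\|_\infty\le\frac12$ and $Z(g)=0$. The Fritz John conditions provide $\zeta_0\ge0$ and $\zeta\in\C$, with $\zeta_0+|\zeta|=1$, such that the gradient $u$ of $\zeta_0J+\Re(\zeta Z)$ at $h$ satisfies
\begin{equation}\label{eq:signs}
u_j\ge0\quad\text{if }h_j>-\tfrac12,\qquad u_j\le0\quad\text{if }h_j<\tfrac12 .
\end{equation}
By Lemma~\ref{lem:errors},
\begin{equation}\label{eq:u}
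u_j=\zeta_0(Kh)_j+\Re(\zeta\omega^j)+O(t^2).
\end{equation}
We may assume that $\zeta_0$ and $\zeta$ converge, and then $u$ converges uniformly to a continuous function. Since $u_jh_j=\frac12|u_j|$, this function has the sign of $h_*$ wherever it is nonzero. It therefore vanishes at $0$ and $\pi/3$, as does $u_*$. This forces
\[
\zeta\to0,\qquad\zeta_0\to1,\qquad u\to u_*\ \text{uniformly}.
\]
By Lemma~\ref{lem:lambda} and \eqref{eq:signs}, $h_j=h_*(2jt)$ outside six \emph{windows} of $o(n)$ indices, one around each jump of $h_*$.

The next two proofs rest on the same positivity. If $s_\infty>0$, put
\[
\Gamma=\sum_{q=0}^5(-1)^q\kappa(q\pi/3).
\]
The continuous function $\sum_q(-1)^q\kappa(\vartheta+q\pi/3)$ has Fourier coefficients $6\lambda_{|l|}>0$ at the odd multiples $l$ of $3$, and no others. By Fej\'er's theorem, $\Gamma>0$. If $s_\infty=0$, put $\Gamma=+\infty$. In both cases, Lemma~\ref{lem:kernel}(2) gives
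\begin{equation}\label{eq:Gamma}
K_r+\sum_{q=1}^5(-1)^q\kappa(q\pi/3)\longrightarrow\Gamma\qquad\text{whenever }r=o(n).
\end{equation}

\begin{lemma}\label{lem:step}
For large $n$, the sequence $h$ is monotone in each window and has at most one entry there other than $\pm\frac12$. Thus $h=g^\tau$ for some $\tau=\tau^*+o(1)$.
\end{lemma}

\begin{proof}
By antiperiodicity and relabelling, it is enough to treat the upward jump at $0$. Among the indices with $|2jt|\le\pi/6$, let $j_-$ be the first with $h_j>-\frac12$ and $j_+$ the last with $h_j<\frac12$. We must show that $j_+\le j_-$. Suppose instead that $N=j_+-j_-\ge1$. Then $N=o(n)$, and $u_{j_-}\ge0\ge u_{j_+}$ by \eqref{eq:signs}.

For any sequence $f$, put
\[
\Delta(f)=n\bigl((Kf)_{j_+}-(Kf)_{j_-}\bigr)=\sum_rK_r(f_{j_++r}-f_{j_-+r})=\sum_i(K_{j_+-i}-K_{j_--i})f_i .
\]
Let $\widetilde h$ be obtained from $h$ by putting $0$ at the indices $j_-,\dots,j_+$ and $h_*(2jt)$ in the other five windows. The difference $\widetilde h_{j_++r}-\widetilde h_{j_-+r}$ equals $\frac12$ for $1\le|r|\le N$. For each $q=1,\dots,5$, it equals $(-1)^q$ at $N$ values of $r$ with $2rt=q\pi/3+o(1)$. It vanishes otherwise. By \eqref{eq:Gamma}, $\Delta(\widetilde h)/N\to\Gamma$.

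We now estimate $\Delta(h-\widetilde h)$. The other five windows contain $o(n)$ indices. By Lemma~\ref{lem:kernel}(1), each contributes $O(N/n)$, for a total of $o(N)$. The indices $j_-,\dots,j_+$ contribute at most
\[
\frac12\sum_{r=0}^N|K_{N-r}-K_r|\le\sum_{r=0}^N|K_r-K_N| .
\]
This is $O(N)$ by Lemma~\ref{lem:kernel}(1), and it is $o(N)$ if $s_\infty>0$, by Lemma~\ref{lem:kernel}(2). In both cases $\Delta(h)/N\to\Gamma>0$.

Since $\zeta\to0$, the last two terms of \eqref{eq:u} change by $o(N/n)$ between $j_-$ and $j_+$. Thus $u_{j_+}>u_{j_-}$ for large $n$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:pin}
For large $n$, at least one of the three upward windows contains no entry other than $\pm\frac12$.
\end{lemma}

\begin{proof}
Otherwise $|h_j|<\frac12$ at three indices with $2jt$ near $0$, $2\pi/3$ and $4\pi/3$. Vary only these three entries and their antipodes. By Lemma~\ref{lem:errors}, the three partial derivatives of $Z$ are $2/n$ times the cube roots of unity, up to $o(1/n)$. So $DZ$ has real rank two. Its kernel is spanned by a sequence $\xi$ with $\|\xi\|_\infty=1$ that takes the value $(-1)^q+o(1)$ at one index near $q\pi/3$, for each $q=0,\dots,5$, and vanishes elsewhere.

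By \eqref{eq:signs}, the Lagrangian $\zeta_0J+\Re(\zeta Z)$ is stationary in these variables. At a constrained maximum its second derivative in the direction $\xi$ must be nonpositive. By Lemma~\ref{lem:errors}, this derivative is $\zeta_0\langle K\xi,\xi\rangle+O(t^3)$. But \eqref{eq:Gamma} gives $n^2\langle K\xi,\xi\rangle\to6\Gamma>0$, a contradiction.
\end{proof}

\subsection{The maximiser}

\begin{theorem}\label{thm:main}
There is an $n_0$ with the following property. For every even $n\ge n_0$, every $s\in[0,2]$ and every convex equilateral small $n$-gon $P$,
\[
M_s(P)\le M_s(T_n).
\]
Equality holds if and only if $P$ is obtained from $T_n$ by an orientation preserving Euclidean motion and a cyclic relabelling. For these $n$, the polygon $T_n$ also maximises perimeter in this class if and only if $3$ divides $n$.

For fixed $s\in[0,2]$, as $n\to\infty$ through even values,
\[
M_s(T_n)=M_s(R_n)\Bigl(1+\frac{C_s+o(1)}{n^2}\Bigr),
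\qquad C_s=\sum_{j\text{ odd}}\frac{\lambda_{3j}(s)}{j^2},
\]
with $\lambda_l(s)$ given by \eqref{eq:lambda}.
\end{theorem}

\begin{proof}
Maximisers exist for all $n$ and $s$. If the first assertion or its equality case failed, there would be even $n\to\infty$, exponents $s_n\in[0,2]$, and maximisers $P_n$ that are not copies of $T_n$. We may assume that $s_n$ converges.

Along a subsequence, Proposition~\ref{prop:active} and Lemma~\ref{lem:step} give $P_n=P(g^\tau)$ with $\tau\to\tau^*$ and $Z(g^\tau)=0$. By Lemma~\ref{lem:pin}, one of the upward jumps lies on the boundary between two cells. The square wave has period $2\pi/3$, so a cyclic relabelling makes $\tau_0=0$ while preserving $\tau\to\tau^*$. Proposition~\ref{prop:T} now identifies $P_n$ with $T_n$ for large $n$, a contradiction.

If $3\mid n$, then $T_n$ attains the bound \eqref{eq:reinhardt}. Otherwise $L_n-L(T_n)$ has exact order $n^{-3}$. In that case a larger perimeter is attained by one of Reinhardt's polygons or, if $n$ is a power of two, by $A_n$. The asymptotic formula is \eqref{eq:value}.
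\end{proof}

\begin{remark}
Uniqueness implies that $T_n$ has an axis of symmetry. Since $n_0$ does not depend on $s$, the polygon $T_n$ also maximises $\sum_{i<j}V(|p_i-p_j|)$ whenever $V$ is a positive mixture of $\log r$ and the powers $r^s$ with $0<s\le2$.

For $s=1$ we have $\Lambda_j=1+\frac13+\dots+\frac1{2j-1}$, and the maximal sum of distances for even $n$ is
\[
\frac n2\cot\frac\pi{2n}+\frac{C_1}\pi+o(1),\qquad C_1\approx0.1456 .
\]
For $s=0$ we have $\lambda_l=1/(l+1)$. After scaling to diameter two, the maximum of $n^{-n}\prod_{i\ne j}|p_i-p_j|$ over convex equilateral $n$-gons tends, along all even $n$, to
\[
\exp\sum_{j\text{ odd}}\frac1{j^2(3j+1)}
=\frac{3^{9/4}}8\exp\Bigl(\frac{\pi^2-2\sqrt3\,\pi}8\Bigr)=1.3044\ldots,
\]
the constant of the construction in~\cite{cambie}.
\end{remark}

\end{document}
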